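\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\qa}{q_{\mathrm{active}}}
\newcommand{\qp}{q_{\mathrm{passive}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The Minimax Cost of Active Learning for\\ Sparse Gaussian Graphical Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how many scalar measurements are needed to learn the graph of a Gaussian graphical model with $p$ vertices and at most $m$ edges, where $m\ge p$. We assume only that the inverse covariance matrix has unit diagonal and that its nonzero entries exceed a small constant in magnitude. The minimax cost is $\Theta(p\sqrt m)$ for passive algorithms and $\Theta(\min\{m^{5/4},p\sqrt m\})$ for active algorithms. For graphs of bounded average degree, adaptivity therefore lowers the cost from $p^{3/2}$ to $p^{5/4}$, and no further. In particular, a cost nearly proportional to the number of edges is unattainable. The lower bound embeds a secret sharing scheme in a sparse Gaussian model. We also show that when the diagonal is unknown, adaptivity saves at most logarithmic factors.
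\end{abstract}

\section{Introduction}

In many scientific studies, one wants to know which variables in a large system interact directly. For Gaussian variables, these interactions form the graph of nonzero entries of the inverse covariance matrix. Learning this graph from joint measurements of all $p$ variables has been studied at length. See \cite{MB} for methods based on regression, \cite{MVL,KKMM} for methods that need no bound on the condition number, and \cite{WWR} for necessary conditions.

When each variable must be paid for separately, as with sensors or protein assays, the natural cost is the number of \emph{scalar measurements}. An \emph{active} algorithm tries to lower this cost by using past data to decide which variables to measure next. Vats, Nowak, and Baraniuk \cite{VNB} introduced this problem. They proved that an active algorithm can beat every passive one when it is told how the graph splits into two clusters, and they left open the comparison without such information.

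Two later papers come closest to ours. Dasarathy, Singh, Balcan, and Park \cite{DSBP} gave active algorithms that use $O((1+\bar d_{\max})p\log p)$ scalar measurements under strong faithfulness or incoherence conditions. Here $\bar d_{\max}$ is the average, over the vertices, of the largest degree in the closed neighborhood of a vertex. They asked whether this quantity, rather than the average degree, is fundamental. Scarlett and Cevher \cite{SC} proved lower bounds for active algorithms and gave evidence in favor of the average degree for Gaussian models with fixed edge strength. The two quantities coincide in their ensembles, however. If the average degree were the answer, a graph with $m\ge p$ edges could be learned from about $m$ scalar measurements.

In this paper, we find the minimax cost. For inverse covariance matrices with unit diagonal, at most $m$ edges, and edge strengths at least a fixed $\kappa\le 1/6$, we prove that
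\begin{equation}\label{eq:main}
\qa=\Theta\big(\min\{m^{5/4},\,p\sqrt m\}\big),\qquad \qp=\Theta\big(p\sqrt m\big)
\end{equation}
for all $p\le m\le\binom p2$. There are no logarithmic gaps, and we assume no faithfulness, incoherence, degree bound, or knowledge of the graph. Adaptivity gains an unbounded factor exactly when the average degree is $o(p^{1/3})$.

The exponent $5/4$ arises as follows. A graph with $m$ edges can have $\sqrt m$ vertices of degree $\sqrt m$, and these need $\sqrt m$ joint measurements together with their neighbors. Positive definiteness limits the total number of their neighbors to $O(m^{3/4})$, which leads to the upper bound. One might hope to do better by learning the neighbors of low degree once and then correcting for their effect without measuring them again. Our main contribution is to prove that this is impossible. We build models in which each of about $\sqrt m$ edges is hidden behind its own group of about $m^{1/4}$ variables. A measurement says almost nothing about such an edge unless it pays for a constant fraction of the group, and this must be done about $\sqrt m$ times. The construction borrows polynomial secret sharing \cite{Shamir}, its multiplication property \cite{BGW}, and its packed form \cite{FY}. The view of a measurement as an attack that probes a few wires of a circuit is inspired by \cite{ISW}.

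\section{Gaussian Graphical Models}

Let $V=[p]=\{1,\dots,p\}$ and $X\sim\cN(0,\Theta^{-1})$. The graph $G^*$ joins distinct vertices $i$ and $j$ when $\Theta_{ij}\ne0$. We write $N(i)$ for the neighbors of $i$, $d_i=|N(i)|$, and $N(J)=\bigcup_{i\in J}N(i)$. Let $\cG_{p,m}(\kappa)$ be the set of positive definite matrices $\Theta$ that satisfy the following assumptions.
\begin{itemize}
\item[(A1)] $G^*$ has at most $m$ edges.
\item[(A2)] $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ for every edge $(i,j)$.
\item[(A3)] $\Theta_{ii}=1$ for every $i$.
\end{itemize}
Assumption (A2) is the usual minimum edge strength condition \cite{WWR,MVL}. Assumption (A3) is also made in \cite[Theorem 5.1]{VNB} and in \cite{SC}. It amounts to knowing the variance of each variable given all the others. This is a real assumption, and Section~\ref{sec:free} shows what happens without it.

At each step, an algorithm selects a nonempty set $S\subseteq V$, receives $X_S$ from a fresh copy of $X$, and pays $|S|$. It has \emph{budget} $q$ if it never pays more than $q$ in total. An \emph{active} algorithm may choose $S$ using all earlier observations. A \emph{passive} algorithm chooses all its sets in advance, although they need not equal $V$. Both may be randomized. We let $\qa$ and $\qp$ be the smallest budgets with which an algorithm of each kind outputs $G^*$ with probability at least $2/3$ for every model in the class.

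Throughout, $p\le m\le\binom p2$, and
\[
\Psi(p,m)=\min\{m^{5/4},\,p\sqrt m\}.
\]
The letters $c$ and $C$ denote positive constants that depend only on their subscripts.

\section{Active Learning Algorithm}

In this section, we describe an algorithm that attains \eqref{eq:main}. Section~\ref{sec:overview} states the algorithm. Section~\ref{sec:count} bounds the number of vertices that it keeps measuring.

\subsection{Algorithm Overview}\label{sec:overview}

Algorithm~1 maintains a shrinking set of active vertices, as in \cite{VNB}, and follows the degree doubling scheme of \cite{DSBP}. It certifies a neighborhood through the following known gap \cite[Lemma 1]{KKMM}. For $\Theta\in\cG_{p,m}(\kappa)$ and $S\subseteq V\setminus\{i\}$,
\begin{equation}\label{eq:gap}
\Var(X_i\mid X_S)=1\ \text{ if } N(i)\subseteq S,\qquad \Var(X_i\mid X_S)\ge1+\kappa^2\ \text{ otherwise}.
\end{equation}
Indeed, if $j\in N(i)\setminus S$, then the variance is at least $\Var(X_i\mid X_{V\setminus\{i,j\}})=1/(1-\Theta_{ij}^2)$. Given $n$ measurements, let $\widehat v(i,S)$ be the residual sum of squares from regressing $X_i$ on $X_S$, divided by $n-|S|$.

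\begin{mdframed}
\textbf{Algorithm 1.} Active Learning by Variance Certification
\begin{itemize}
\item Initialize the unresolved vertices $J\gets V$ and the edges $\widehat E\gets\emptyset$.
\item For $d=1,2,4,\dots$, until $J$ is empty:
\begin{enumerate}
\item Let $A$ consist of $J$ and all vertices joined to $J$ by $\widehat E$.
\item Draw $n=d+\big\lceil200\kappa^{-4}\big(d\log(e+e|J|/d)+\log(2p^3)\big)\big\rceil$ new measurements of $X_A$.
\item For each $i\in J$, consider the sets $S$ with $|S|\le d$ that consist of all $\widehat E$-neighbors of $i$ and a subset of $J\setminus\{i\}$. If one of them has $\widehat v(i,S)\le1+\kappa^2/2$ on the new measurements, mark $i$ and let $S_i$ be a smallest such set.
\item For each marked $i$, add the edges from $i$ to $S_i$ to $\widehat E$, and remove $i$ from $J$.
\end{enumerate}
\item Return $\widehat E$.
\end{itemize}
\end{mdframed}

\begin{remark}
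Step 3 searches only among the unresolved vertices, which is why no logarithm appears in \eqref{eq:main}. The search is exhaustive, and we make no claim of computational efficiency.
\end{remark}

\subsection{Counting Active Vertices}\label{sec:count}

In an arbitrary sparse graph, a few vertices of high degree can be adjacent to all the others. The next lemma shows that positive definiteness prevents this.

\begin{lemma}\label{lem:boundary}
Under (A1) and (A2), every $J\subseteq V$ satisfies $|N(J)|\le\sqrt{2m|J|}/\kappa$. In particular, all degrees are at most $\sqrt{2m}/\kappa$. If $d\ge1$ and $J=\{i:d_i>d\}$, then
\[
|J|\le\frac{2m}{d},\qquad |J\cup N(J)|\le\frac{4m}{\kappa\sqrt d}.
\]
\end{lemma}

\begin{proof}
Rescale so that (A3) holds, and fix $i$. Let $x_i=1$, let $x_j=-\Theta_{ij}/d_j$ for $j\in N(i)$, and let $x$ vanish elsewhere. Each $j\in N(i)$ has at most $d_j-1$ neighbors in $N(i)$, and $|\Theta_{jk}x_jx_k|\le(x_j^2+x_k^2)/2$. Hence
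\[
0<x^{\top}\Theta x\le1+2\sum_{j\in N(i)}\Theta_{ij}x_j+\sum_{j\in N(i)}d_jx_j^2=1-\sum_{j\in N(i)}\frac{\Theta_{ij}^2}{d_j}.
\]
Thus $\sum_{j\in N(i)}1/d_j\le\kappa^{-2}$. By the Cauchy--Schwarz inequality,
\[
|N(J)|^2\le\Big(\sum_{j\in N(J)}d_j\Big)\Big(\sum_{j\in N(J)}\frac1{d_j}\Big)\le\frac{2m|J|}{\kappa^2}.
\]
The other claims follow from this and $\sum_id_i\le2m$.
\end{proof}

\section{A Graph Family with Masked Edges}\label{sec:family}

In this section, we construct the models used in the lower bound. They contain $D$ regression problems with responses $\rho_i=\ip{a_i}{U}+\sigma_iZ_i'$. The sign $\sigma_i$ determines an edge, and the unknown vector $a_i\in\R^D$ conceals this sign until $\rho_i$ has been observed more than $D$ times. We make each such observation cost $g$ by adding to $\rho_i$ a large mask that is spread over many vertices.

The difficulty is sparsity. If the mask is simply a sum of $g$ variables, then each of these becomes adjacent to every coordinate of $U$. This creates $gD^2$ edges, which is as large as the lower bound we seek. The codes in Section~\ref{sec:codes} remove this loss, and Section~\ref{sec:construction} uses them to obtain $O(D^2)$ edges for $g$ as large as $\sqrt D$.

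\subsection{Masking Codes}\label{sec:codes}

For $\ell\ge3g$ and $\Lambda\ge1$, a \emph{$(g,\ell,\Lambda)$-code} is a pair $(L,\Gamma)$ of $\ell\times g$ matrices with entries in $[-\Lambda,\Lambda]$ that has the following property. For every $T\subseteq[\ell]$ with $|T|<g$, there is a vector $y\in[-\Lambda,\Lambda]^\ell$ such that
\begin{equation}\label{eq:code}
y_T=0\qquad\text{and}\qquad L^{\top}\diag(y)\,\Gamma=I_g.
\end{equation}
Part (a) below is a form of packed secret sharing \cite{FY}. Part (b) is the familiar device of sharing each share again.

\begin{lemma}\label{lem:code}
(a) For every $g\ge1$, there is a $(g,3g,\Lambda_g)$-code for some finite $\Lambda_g$.
(b) The Kronecker product of a $(g,\ell,\Lambda)$-code and a $(g',\ell',\Lambda')$-code is a $(gg',\ell\ell',\Lambda\Lambda')$-code.
\end{lemma}

\begin{proof}
(a) Let $\gamma_b$ be the polynomial of degree less than $g$ with $\gamma_b(-b')=\mathbf 1\{b=b'\}$ for $b'\in[g]$, and put $\Gamma_{vb}=\gamma_b(v)$ for $v\in[3g]$. Let $L_{vb}$ be the interpolation weights for which $f(-b)=\sum_vL_{vb}f(v)$ whenever $\deg f<3g$. Given $T$, choose a polynomial $F$ of degree less than $2g$ that vanishes on $T$ and equals $1$ at $-1,\dots,-g$. Put $y_v=F(v)$. The $(b,b')$ entry of $L^{\top}\diag(y)\Gamma$ is $(F\gamma_{b'})(-b)=\mathbf 1\{b=b'\}$.

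(b) Let $T\subseteq[\ell]\times[\ell']$ with $|T|<gg'$, and let $T_v=\{v':(v,v')\in T\}$. Fewer than $g$ indices $v$ have $|T_v|\ge g'$. Choose $y$ as in \eqref{eq:code} for the first code, vanishing at these indices. For every other $v$, choose $y^{(v)}$ for the second code, vanishing on $T_v$. The vector with entries $y_vy^{(v)}_{v'}$, taken to be zero when $y_v=0$, vanishes on $T$. Writing $L_v$ and $\Gamma_v$ for rows, the matrix in \eqref{eq:code} becomes $\sum_vy_v(L_v^{\top}\Gamma_v)\otimes I_{g'}=I_{gg'}$.
\end{proof}

Given a code, define the linear functional $\varphi(y)=\sum_vL_{v1}\Gamma_{v1}y_v$ and the subspace
\[
\cY=\{y\in\R^\ell:L^{\top}\diag(y)\Gamma=\varphi(y)I_g\}.
\]
For $y\in\cY$ and matrices $a,u\in\R^{g\times r}$, we have
\begin{equation}\label{eq:mult}
\varphi(y)\ip{a}{u}=\operatorname{tr}\big(a^{\top}L^{\top}\diag(y)\Gamma u\big)=\sum_{v=1}^\ell y_v\ip{(La)_v}{(\Gamma u)_v}.
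\end{equation}
On the left, each $y_v$ multiplies all $gr$ entries of $u$. On the right, it multiplies only the $r$ entries in row $v$ of $\Gamma u$. This saves the factor $g$ in the number of edges.

\subsection{Construction}\label{sec:construction}

Fix a $(g,\ell,\Lambda)$-code and an integer $r$. Put $D=gr$ and suppose that
\begin{equation}\label{eq:size}
r\ge g,\qquad 20\,\ell D\le p,\qquad 48(\ell r)^2\le m.
\end{equation}
Identify $\R^D$ with $\R^{g\times r}$. Split $[D]$ into $g$ classes of size $r$, and let $b(i)\in[g]$ be the class of $i$. The unknown parameters are
\[
a_1,\dots,a_D\in[-B,B]^D\quad\text{and}\quad\sigma\in\{-1,1\}^D,\qquad\text{where } B=2\cdot10^4D^5.
\]
We call an object \emph{public} if it does not depend on $(a,\sigma)$. The construction uses four large public numbers $M,\lambda,s,M'$, which are chosen in Appendix~\ref{app:family}. We identify quadratic forms with symmetric matrices.

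\smallskip\noindent\textbf{Step 1: The ideal core.}
Take independent vectors $U,Z',\xi\sim\cN(0,I_D)$ and $Y_1,\dots,Y_D\in\R^\ell$, where each $Y_i$ is centered Gaussian on $\cY$ with variance $M^2$ in every direction. Put
\begin{equation}\label{eq:ideal}
U'=U,\qquad H_1=\dots=H_g=\Gamma U,\qquad Z_i=\varphi(Y_i)+\rho_i+\xi_i,
\end{equation}
where $\rho_i=\ip{a_i}{U}+\sigma_iZ_i'$. The \emph{core vertices} are the coordinates of $x=(U,U',H,Y,Z,Z')$. The vector $x$ lies in the kernel $\cC$ of the public form
\[
R=\|U'-U\|^2+\|H_1-\Gamma U\|^2+\sum_{b<g}\|H_{b+1}-H_b\|^2+\sum_i\dist(Y_i,\cY)^2.
\]
Its density on $\cC$ is proportional to $\exp(-Q/2)$, where
\begin{align*}
Q=\|U\|^2+\|Z'\|^2+\sum_{i=1}^D\Big[&M^{-2}\|Y_i\|^2+\big(Z_i-\sigma_iZ_i'-\varphi(Y_i)\big)^2-2(Z_i-\sigma_iZ_i')\ip{a_i}{U}\\
&+\ip{a_i}{U}\ip{a_i}{U'}+2\sum_{v=1}^\ell Y_{iv}\ip{(La_i)_v}{(H_{b(i)})_v}\Big].
\end{align*}
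To see this, expand $\xi_i^2$ using \eqref{eq:ideal} and apply \eqref{eq:mult}. The displayed formula defines $Q$ on the whole space of core coordinates. Its diagonal is public, which is the reason for including the copy $U'$.

\smallskip\noindent\textbf{Step 2: Softening the constraints.}
Replace the ideal core by a centered Gaussian vector $x$ with inverse covariance matrix $Q+\lambda R$. Every edge of this model lies within one of the following \emph{blocks}:
\begin{itemize}
\item $K_0$, which consists of all coordinates of $U,U',H_1,Z,Z'$;
\item $K_i$ for $i\in[D]$, which consists of $Z_i$, $Z_i'$, and the coordinates of $Y_i$;
\item $K_{b,v}$ for $b\in[g]$ and $v\in[\ell]$, which consists of row $v$ of $H_b$, row $v$ of $H_{b+1}$ if $b<g$, and the variables $Y_{iv}$ with $b(i)=b$.
\end{itemize}
Each core vertex lies in at most two blocks.

\smallskip\noindent\textbf{Step 3: Strengthening the edges.}
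Let $s_u=1/\sqrt2$ when $u$ is a coordinate of $Z$ or $Z'$, and let $s_u=s$ for the other core vertices. For each block $K$, add the $|K|+1$ variables
\begin{equation}\label{eq:aux}
W_K\sim\cN(0,M'^2I_{|K|}),\qquad W_K'=\xi_K-\mathbf 1^{\top}W_K-\sum_{u\in K}s_ux_u.
\end{equation}
Here $\xi_K\sim\cN(0,1)$, and all the $W_K$ and $\xi_K$ are independent of each other and of $x$. Finally, rescale the variables so that (A3) holds, and add independent standard normal variables to reach $p$ vertices.

\smallskip
The next lemma, proved in Appendix~\ref{app:family}, says that these models belong to our class and that access to each $\rho_i$ costs $g$ scalar measurements.

\begin{lemma}\label{lem:family}
The numbers $M,\lambda,s,M'$ can be chosen so that the following hold for all $(a,\sigma)$.
\begin{itemize}
\item[(a)] The model belongs to $\cG_{p,m}(1/6)$ and has condition number at most $(p\Lambda)^C$. The vertices $Z_i$ and $Z_i'$ are adjacent if and only if $\sigma_i=-1$.
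\item[(b)] For each $S\subseteq V$, there is a public set $O(S)\subseteq[D]$ with $|O(S)|\le|S|/g$, and a public randomized map that turns the ideal variables $(U,Z',\rho_{O(S)})$ into a vector whose law is within total variation distance $3/(100p^2)$ of the law of $X_S$.
\item[(c)] There are three fixed vertices such that $1\in O(S)$ only if $S$ contains one of them.
\end{itemize}
\end{lemma}

\section{Theoretical Analysis of Active and Passive Learning}

In this section, we state our main results. Sections~\ref{sec:suff} and~\ref{sec:nec} give matching sufficient and necessary conditions, which together prove \eqref{eq:main}. Section~\ref{sec:free} removes Assumption (A3).

\subsection{Sufficient Conditions}\label{sec:suff}

\begin{theorem}\label{thm:upper}
Let $0<\kappa<1$ and $\Theta\in\cG_{p,m}(\kappa)$. With probability at least $1-1/p$, Algorithm~1 outputs $G^*$ after at most $C_\kappa\sqrt m$ joint measurements, which contain at most $C_\kappa\Psi(p,m)$ scalar measurements. Consequently,
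\[
\qa\le C_\kappa\Psi(p,m)\qquad\text{and}\qquad\qp\le C_\kappa\,p\sqrt m.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:upper}, shows that round $d$ resolves exactly the remaining vertices of degree at most $d$, and then applies Lemma~\ref{lem:boundary}.

\begin{remark}\label{rem:dmax}
On the event in Theorem~\ref{thm:upper}, a vertex is measured in round $d\ge2$ only if its closed neighborhood contains a vertex of degree greater than $d/2$. The cost is therefore also at most $C_\kappa(1+\bar d_{\max})p\log p$. This is the bound of \cite{DSBP}, with (A2) and (A3) in place of their conditions.
\end{remark}

\subsection{Necessary Conditions}\label{sec:nec}

\begin{theorem}\label{thm:lower}
Let $0<\kappa\le1/6$. Over the class $\cG_{p,m}(\kappa)$,
\[
\qa\ge c\,\Psi(p,m)\qquad\text{and}\qquad\qp\ge c\,p\sqrt m.
\]
Moreover, for every $\epsilon>0$, the bound $\qa\ge c_\epsilon\,p^{-\epsilon}\,\Psi(p,m)$ holds over the subclass of matrices with condition number at most $p^{C_\epsilon}$.
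\end{theorem}

The proof, given in Appendix~\ref{app:lower}, uses Lemma~\ref{lem:family} to reduce graph selection to a regression game. It then pairs up parameters that have different graphs but produce identical observations in this game.

\begin{remark}
Theorem~\ref{thm:lower} answers the question of \cite{DSBP} for $\cG_{p,m}(\kappa)$. When $\ell=3g$, the models of Section~\ref{sec:family} have $O(gD)$ vertices that are not isolated, each of degree $O(D)$. Thus $p\bar d_{\max}=O(gD^2)$, while Appendix~\ref{app:lower} shows that more than $gD^2$ scalar measurements are necessary. These models have only $O(D^2)$ edges. Hence $\bar d_{\max}$ in Remark~\ref{rem:dmax} cannot be replaced by the average degree.
\end{remark}

\begin{remark}
Growth of the condition number is unavoidable in such a lower bound. Under (A2) and (A3), a condition number of at most $t$ forces $d_i\kappa^2\le\|\Theta\|^2\le t^2$. Remark~\ref{rem:dmax} then gives a cost of at most $C_\kappa t^2p\log p$.
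\end{remark}

\subsection{Removing Knowledge of the Diagonal}\label{sec:free}

Algorithm~1 uses (A3) to recognize that a neighborhood is complete. Without this information, a clique can hide among vertices that appear to be isolated, and the polynomial gain from adaptivity disappears.

\begin{theorem}\label{thm:free}
Let $0<\kappa\le1/2$. Over the class of all models that satisfy (A1) and (A2),
\[
c\,\frac{p\sqrt m}{\log p}\le\qa\le\qp\le C_\kappa\,p\sqrt m\log p.
\]
\end{theorem}

The proof is in Appendix~\ref{app:free}. The upper bound follows from Lemma~\ref{lem:boundary} and \cite{MVL}. The lower bound analyzes the single clique ensemble of \cite{WWR} under adaptive measurements.

\section{Conclusions}

We have determined the minimax cost of active and passive graph selection for sparse Gaussian models with unit diagonal and a fixed, small minimum edge strength. Adaptivity saves a factor of order $\max\{1,p/m^{3/4}\}$. The simple policy of measuring the unresolved vertices together with their neighbors is minimax optimal up to a constant.

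Three questions remain open. Our constants depend on $\kappa$, and we have not found the sharp dependence as $\kappa\to0$. We do not know the optimal cost when the number of rounds is fixed. We also do not know whether the rates can be attained in polynomial time.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We show by induction that, except on an event of small probability, each round starts with $\widehat E$ equal to the set of true edges that have an endpoint outside $J$, and round $d$ ends with $J=\{i:d_i>d\}$.

Condition on the past at the start of a round. For each pair $(i,S)$ considered in Step 3, Gaussian regression theory gives
\[
\frac{\widehat v(i,S)}{\Var(X_i\mid X_S)}\sim\frac{\chi^2_k}{k},\qquad k=n-|S|\ge n-d.
\]
We use the standard bound $\Pr(|\chi_k^2/k-1|>t)\le2e^{-kt^2/8}$ for $0<t<1$, with $t=\kappa^2/5$. There are at most $p(e+e|J|/d)^d$ pairs. By the choice of $n$, all the ratios lie within $\kappa^2/5$ of $1$, except with probability $p^{-2}$.

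Suppose this holds. Since $(1+\kappa^2)(1-\kappa^2/5)>1+\kappa^2/2$, the gap \eqref{eq:gap} shows that $S$ passes the test exactly when $N(i)\subseteq S$. By the induction hypothesis, the $\widehat E$-neighbors of $i\in J$ form the set $N(i)\setminus J$. If $d_i\le d$, then $N(i)$ is among the sets considered, and so $S_i=N(i)$. If $d_i>d$, no set passes. This completes the induction. There are at most $p$ such rounds, so the total probability of failure is at most $1/p$.

We now count measurements on the event of success. By Lemma~\ref{lem:boundary}, every round has $d\le3\sqrt m/\kappa$ and starts with
\[
|J|\le\frac{4m}d,\qquad|A|\le\frac{6m}{\kappa\sqrt d}.
\]
For $d=1$, these bounds follow from $p\le m$. Thus $n\le C_\kappa(d\log(e+m/d^2)+\log m)$. Summing over powers of two and comparing with a geometric series gives
\[
\sum_{d\le3\sqrt m/\kappa}d^{\alpha}\log(e+m/d^2)\le C_\kappa m^{\alpha/2}\qquad\text{for }\alpha\in\{1/2,1\}.
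\]
Therefore $\sum_dn\le C_\kappa(\sqrt m+\log^2m)$ and $\sum_dn|A|\le C_\kappa(m^{5/4}+m\log m)$. The logarithmic terms are of lower order. Since also $|A|\le p$, both counts in the theorem follow.

To obtain a fixed budget, abort whenever a count would be exceeded. To obtain a passive algorithm, draw $C_\kappa\sqrt m$ measurements of all of $X$ in advance and run Algorithm~1 on them. \qed

\section{Proof of Lemma~\ref{lem:family}}\label{app:family}

Let $\delta=1/(100p^2)$. Call a quantity \emph{moderate} if it is at most $(p\Lambda)^C$ for an absolute constant $C$, uniformly in $(a,\sigma)$. We use the following fact twice. If $Y$ is centered Gaussian on a subspace, with variance $M^2$ in every direction, and $y$ lies in that subspace, then
\begin{equation}\label{eq:shift}
d_{\mathrm{TV}}(Y,\,Y+ty)\le|t|\,\|y\|/M.
\end{equation}

\smallskip\noindent\textbf{Numbers of vertices and edges.}
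There are $4D+2\ell D\le4\ell D$ core vertices, so $\sum_K|K|\le8\ell D$. Equation \eqref{eq:aux} adds at most $16\ell D$ vertices, and the total is at most $20\ell D\le p$.

Let $K^+$ be the block $K$ together with $W_K$ and $W_K'$. Every edge of the final model lies within some $K^+$. Since $\ell\ge3g$, we have $|K_0|=4D+\ell r\le3\ell r$, $|K_i|\le2\ell$, and $|K_{b,v}|\le3r$. Using $D\le r^2$, the number of edges is at most
\[
\sum_K\binom{2|K|+1}2\le3\sum_K|K|^2\le3\big(9\ell^2r^2+4D\ell^2+9g\ell r^2\big)\le48(\ell r)^2\le m.
\]

\smallskip\noindent\textbf{Choice of $M$.}
Since $\mathbb E\rho_i^2\le DB^2+1$, we can choose a moderate $M\ge1$ such that, for all $(a,\sigma)$,
\begin{equation}\label{eq:M}
\frac{\Lambda\sqrt\ell}{M}\sum_i\mathbb E|\rho_i|\le\delta.
\end{equation}

\smallskip\noindent\textbf{Choice of $\lambda$.}
Any point can be moved into $\cC$ by replacing $U'$ with $U$, each $H_b$ with $\Gamma U$, and each $Y_i$ with its projection onto $\cY$. By the Cauchy--Schwarz inequality, the squared length of this move is at most $g^2R$. Hence $R\succeq g^{-2}I$ on $\cC^\perp$.

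Let $\Pi$ be the orthogonal projection onto $\cC$, and put $\Theta_0=\Pi Q\Pi+\lambda R$. Then $\cN(0,\Theta_0^{-1})$ is the law of the ideal core plus an independent noise vector in $\cC^\perp$ whose law is public. The ideal core has moderate variances by \eqref{eq:ideal}. Thus $\Theta_0^{-1/2}$ has moderate norm on $\cC$, and it has norm at most $g/\sqrt\lambda$ on $\cC^\perp$. The form $Q-\Pi Q\Pi$ has moderate norm and vanishes on $\cC\times\cC$. It follows that, for $\lambda\ge1$, the matrix
\[
F=\Theta_0^{-1/2}(Q+\lambda R)\Theta_0^{-1/2}-I=\Theta_0^{-1/2}(Q-\Pi Q\Pi)\Theta_0^{-1/2}
\]
has Frobenius norm at most a moderate multiple of $\lambda^{-1/2}$.

Choose a moderate $\lambda$ for which this norm is always at most $\delta$. Then $Q+\lambda R\succeq\Theta_0/2$, so the softened core is well defined and has moderate variances. If $f_j$ are the eigenvalues of $F$, the Kullback--Leibler divergence from $\cN(0,\Theta_0^{-1})$ to the softened law is $\frac12\sum_j(f_j-\log(1+f_j))\le\delta^2/2$. By Pinsker's inequality,
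\begin{equation}\label{eq:soft}
d_{\mathrm{TV}}\big(\cN(0,(Q+\lambda R)^{-1}),\ \cN(0,\Theta_0^{-1})\big)\le\delta.
\end{equation}

\smallskip\noindent\textbf{Choice of $s$ and $M'$.}
Let $P=\diag(s_u)^{-1}(Q+\lambda R)\diag(s_u)^{-1}$. Its principal submatrix on $(Z,Z')$ is the direct sum of the matrices
\[
\begin{pmatrix}2&-2\sigma_i\\-2\sigma_i&4\end{pmatrix}\quad\text{on }(Z_i,Z_i').
\]
Choose a moderate $s$ so that all other entries of $P$ are always at most $1/4$ in magnitude. Then choose a moderate $M'\ge2$ so that the softened core always satisfies
\begin{equation}\label{eq:Mp}
\frac1{M'}\sum_K\mathbb E\Big|\sum_{u\in K}s_ux_u\Big|\le\delta.
\end{equation}

\smallskip\noindent\textbf{Proof of (a).}
By \eqref{eq:aux}, the inverse covariance matrix of the variables $(s_ux_u)$, $(W_K)$, and $(W_K')$ is
\[
\sum_K\mathbf 1_{K^+}\mathbf 1_{K^+}^{\top}+\big(P\oplus M'^{-2}I\oplus0\big).
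\]
Its diagonal is public, so the final rescaling is public. The diagonal entries are at most $6$ on $(Z,Z')$ and at most $9/4$ elsewhere. There are four kinds of off-diagonal entries.
\begin{itemize}
\item The entry at $(Z_i,Z_i')$ is $2-2\sigma_i$. It vanishes if $\sigma_i=1$ and has normalized strength at least $4/6$ otherwise.
\item Every other entry within $(Z,Z')$ equals $1$ and has normalized strength at least $1/6$.
\item Every remaining pair that lies in a common $K^+$ has an entry of at least $3/4$. Its normalized strength is at least $(3/4)/\sqrt{6\cdot9/4}>1/6$.
\item All other entries vanish.
\end{itemize}
Thus the model belongs to $\cG_{p,m}(1/6)$. All scale factors and variances are moderate, so $\operatorname{tr}\Theta^{-1}$ is moderate. Since $\operatorname{tr}\Theta=p$, the condition number is moderate.

\smallskip\noindent\textbf{Proof of (b) and (c).}
Let $S'$ consist of the core vertices in $S$ together with every block $K$ for which $S$ contains all of $W_K$. The $W_K$ are disjoint and $W_K$ has $|K|$ coordinates, so $|S'|\le|S|$. Define
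\[
O(S)=\{i:\ S'\text{ contains }Z_i\text{ and at least }g\text{ coordinates of }Y_i\}.
\]
Then $|O(S)|\le|S|/g$. Part (c) holds with the vertex $Z_1$ and the first coordinates of $W_{K_0}$ and $W_{K_1}$. For (b), we modify the law of $X_S$ three times, each time by at most $\delta$ in total variation.

First, for every $K$ such that $S$ misses a coordinate of $W_K$, delete the term $\sum_us_ux_u$ from \eqref{eq:aux}. Given $x$, the pairs $(W_K,W_K')$ are independent, and the effect of this term on $X_S$ is the same as that of shifting the missed coordinate. By \eqref{eq:shift} and \eqref{eq:Mp}, the law changes by at most $\delta$. The observation is now a public randomized function of $x_{S'}$.

Second, replace $x$ by the ideal core plus the public noise. By \eqref{eq:soft}, this costs at most $\delta$. The observation is now a public randomized function of the ideal core restricted to $S'$.

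Third, for every $i\notin O(S)$, delete $\rho_i$ from the formula for $Z_i$ in \eqref{eq:ideal}. This has no effect if $Z_i\notin S'$. Otherwise, the set $T$ of coordinates of $Y_i$ in $S'$ has size less than $g$. By \eqref{eq:code}, there is $y\in\cY$ with $y_T=0$, $\varphi(y)=1$, and $\|y\|\le\Lambda\sqrt\ell$. On $S'$, adding $\rho_i$ to $Z_i$ therefore has the same effect as replacing $Y_i$ by $Y_i+\rho_iy$. The pairs $(Y_i,Z_i)$ are independent given $(U,Z')$, so \eqref{eq:shift} and \eqref{eq:M} bound the change by $\delta$.

The resulting observation is a public randomized function of $(U,Z',\rho_{O(S)})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{A regression game.}
Draw $a$ uniformly from $[-B,B]^{D\times D}$ and, independently, $\sigma$ uniformly from $\{-1,1\}^D$. A player takes a bounded number of steps. At step $t$, it chooses a possibly empty set $O_t\subseteq[D]$ of indices to \emph{open}. It then receives fresh independent vectors $U^t,Z'^t\sim\cN(0,I_D)$, together with the numbers $\ip{a_i}{U^t}+\sigma_iZ_i'^t$ for $i\in O_t$. At the end, it guesses $\sigma$.

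\begin{lemma}\label{lem:game}
For every player, the probability that the guess is correct and some index is opened at most $D$ times is at most $0.52$.
\end{lemma}

\begin{proof}
Fix the randomness of the player and all the vectors $U^t,Z'^t$. Almost surely, any $D$ or fewer of the $U^t$ are linearly independent. The play is now a function of $(a,\sigma)\in\R^{D\times D}\times\{-1,1\}^D$. Let $\Omega$ be the set of parameters for which some index is opened at most $D$ times. For such a parameter, let $i$ be the least such index and let $T$ be the set of times at which it is opened. Let $w$ be the solution of least norm to
\[
\ip{w}{U^t}=Z_i'^t\qquad(t\in T).
\]
Define a map $\iota$ on $\Omega$ by replacing $(a_i,\sigma_i)$ with $(a_i+2\sigma_iw,-\sigma_i)$.

By induction on $t$, this replacement changes no choice and no observation of the player. In particular, it preserves $i$, $T$, $w$, and the guess, so $\iota$ is an involution of $\Omega$. It translates $a$ on each of the finitely many measurable pieces where $(i,T,\sigma)$ is constant. Hence it preserves the product of Lebesgue measure and counting measure.

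Let $\Omega'\subseteq\Omega$ contain the parameters at which the guess is correct and for which both the parameter and its image lie in the support of the prior. Since $\iota$ changes $\sigma$ but not the guess, $\Omega'$ and $\iota(\Omega')$ are disjoint. They have equal prior probability, so $\Omega'$ has probability at most $1/2$.

It remains to bound the probability, over all the randomness, that $\iota$ leaves the support. Fix $(a,\sigma)$ and an arbitrary index $i$. List the pairs $(U^t,Z_i'^t)$ at the first $D$ openings of $i$, padding with independent copies if there are fewer. These pairs are independent and standard Gaussian, because $O_t$ is chosen before they are drawn. Let $\widetilde w_i$ solve the resulting square system. The vector $(\widetilde w_i,-1)$ spans the kernel of a $D\times(D+1)$ Gaussian matrix, which is a uniformly random line. Each coordinate of $\widetilde w_i$ is therefore standard Cauchy.

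By a union bound, with probability at least $0.99$ all $D^2$ coordinates of $\widetilde w_1,\dots,\widetilde w_D$ are at most $100D^2$ in magnitude. In that case, the vector $w$ used by $\iota$ satisfies $\|w\|\le\max_i\|\widetilde w_i\|\le100D^3$. Also, the probability that some entry of $a$ lies within $200D^3$ of $\pm B$ is at most $200D^5/B=0.01$. So $\iota$ leaves the support with probability at most $0.02$.
\end{proof}

\noindent\textbf{Reduction.}
We claim that whenever \eqref{eq:size} holds, the models of Section~\ref{sec:family} and their relabelings force
\begin{equation}\label{eq:raw}
\qa>gD^2\qquad\text{and}\qquad\qp>pD/30.
\end{equation}
Both right-hand sides are at most $p^2$. Suppose an algorithm with budget $q\le p^2$ succeeds with probability at least $2/3$ on every such model. A player can run this algorithm, answering each request $S$ by opening $O(S)$ and applying Lemma~\ref{lem:family}(b). It then reads $\sigma$ from the output graph by Lemma~\ref{lem:family}(a). There are at most $p^2$ requests. Coupling the real and simulated answers one request at a time shows that the player is correct with probability at least $2/3-0.03>0.63$.

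If $q\le gD^2$, the player makes at most $D^2$ openings in total. Some index is then always opened at most $D$ times, which contradicts Lemma~\ref{lem:game}.

Now suppose that the algorithm is passive and $q\le pD/30$. Label the vertices so that the three vertices in Lemma~\ref{lem:family}(c) are those with the smallest expected numbers of measurements. The expected number of openings of index $1$ is at most $3q/p\le D/10$. By Markov's inequality and Lemma~\ref{lem:game}, the player is correct with probability at most $0.1+0.52<0.63$. This proves \eqref{eq:raw}.

\smallskip\noindent\textbf{Choice of parameters.}
For a number $\omega\ge3$, put
\[
D_0=\frac{\sqrt m}{20\,\omega},\qquad g_*=\min\Big\{\sqrt{D_0},\ \frac p{\sqrt m}\Big\}.
\]
Suppose first that $D_0\ge1$, so that $g_*\ge1$. Take any code with $g\le g_*$ and $\ell\le\omega g$, and let $r=\lfloor D_0/g\rfloor$. Then $r\ge g$ and $D_0/2\le D\le D_0$. Moreover, $20\ell D\le g\sqrt m\le p$ and $48(\ell r)^2\le48\omega^2D_0^2\le m$. Thus \eqref{eq:size} holds, and \eqref{eq:raw} gives
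\begin{equation}\label{eq:final}
\qa>\frac{gD_0^2}4\ge\frac g{4g_*}\,(20\omega)^{-5/2}\,\Psi(p,m).
\end{equation}
If $D_0<1$, then $(20\omega)^{-5/2}\Psi(p,m)<1$, and the active bounds below follow from the trivial bound $\qa\ge1$.

For the first claim of the theorem, take $\omega=3$ and $g=\lfloor g_*\rfloor\ge g_*/2$, with the code from Lemma~\ref{lem:code}(a).

For the passive claim, take $\omega=3$ and $g=1$. Then \eqref{eq:raw} gives $\qp>pD_0/60$ when $D_0\ge1$. When $D_0<1$, both $m$ and $p$ are bounded and the claim is trivial.

For the last claim, choose an integer $h\ge2$ such that $\beta=\log3/\log h$ satisfies $5\beta/2\le\epsilon$, and put $\omega=3p^\beta$. Let $g=h^t$ be the largest power of $h$ that is at most $g_*$. Use the $t$-fold Kronecker power of a fixed $(h,3h,\Lambda_h)$-code, or the $(1,3,\Lambda_1)$-code if $t=0$. Since $g\le p$, this code has $\ell\le\omega g$ and $\Lambda\le p^{C_\epsilon}$. Lemma~\ref{lem:family}(a) gives the bound on the condition number. Since $g/g_*\ge1/h$, inequality \eqref{eq:final} gives $\qa\ge c_\epsilon p^{-\epsilon}\Psi(p,m)$. \qed

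\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\noindent\textbf{Upper bound.}
By \cite[Theorem 1]{MVL}, the graph of a Gaussian model that satisfies (A2) and has maximum degree at most $d$ can be recovered with probability at least $1-\delta$ from $C\kappa^{-2}(d\log p+\log(1/\delta))$ measurements of all variables. By Lemma~\ref{lem:boundary}, we may take $d=\min\{p-1,\lfloor\sqrt{2m}/\kappa\rfloor\}$. If $2d\ge p$, we first append $p$ simulated independent variables at no cost. This gives the bound on $\qp$.

\smallskip\noindent\textbf{Lower bound.}
Let $k=\lfloor\sqrt m/32\rfloor\le p/32$. We may assume that $k$ exceeds any fixed constant, since otherwise $m$ and $p$ are bounded. Let $K$ be a uniformly random subset of $V$ of size $k$, and put
\[
\Theta=I+\mathbf 1_K\mathbf 1_K^{\top},\qquad\Theta^{-1}=I-\frac{\mathbf 1_K\mathbf 1_K^{\top}}{k+1}.
\]
The graph is a clique on $K$ with edges of strength $1/2$.

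Consider a successful algorithm with budget $q$, and let $n=\lceil32q/p\rceil$. Call a vertex \emph{heavy} once it has been measured $n$ times. At most $p/32$ vertices ever become heavy. Let $K'$ be the current set of heavy vertices in $K$, and halt the experiment as soon as $|K'|\ge k/2$. Let $\mathcal E$ be the event that the experiment is halted or that the algorithm outputs the clique on $K$. Under the true law, $\mathcal E$ has probability at least $2/3$.

Define a reference experiment in the same way, except that each measurement is drawn with covariance $I-\mathbf 1_{K'}\mathbf 1_{K'}^{\top}/(k+1)$. To run it, one only needs to ask whether each heavy vertex belongs to $K$. If the output is a clique of size $k$, ask about its vertices as well. This makes at most $p/16$ distinct questions, which we pad to exactly $\lfloor p/16\rfloor$. On $\mathcal E$, at least $k/2$ answers are positive. By exchangeability, the number of positive answers is hypergeometric, even though the questions are adaptive. The reference probability of $\mathcal E$ is therefore at most $2^k16^{-k/2}=2^{-k}$.

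We now compare the two experiments. For a request $S$ made before halting, let $j=|S\cap K|$ and $j'=|S\cap K'|<k/2$. The Kullback--Leibler divergence from the true law of the answer to its reference law is
\[
\frac12\Big(\log\frac{k+1-j'}{k+1-j}-\frac{j-j'}{k+1}\Big)\le\frac{j-j'}{2(k-j')}\log(k+1)\le\frac{j-j'}k\log(k+1).
\]
The first inequality uses convexity of the logarithmic term in $j\in[j',k]$. Each vertex of $K$ contributes to $j-j'$ at most $n$ times. By the chain rule, the divergence between the joint laws of $K$ and the stopped transcript is at most $n\log(k+1)$. Applying the data processing inequality to $\mathcal E$ gives
\[
\tfrac23\,k\log2-\log2\le n\log(k+1).
\]
Since $q\ge(n-1)p/32$, we conclude that $q\ge c\,p\sqrt m/\log p$. \qed

\begin{thebibliography}{99}
\bibitem{BGW} M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In \emph{STOC}, 1988.
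\bibitem{DSBP} G. Dasarathy, A. Singh, M.-F. Balcan, and J. H. Park. Active learning algorithms for graphical model selection. In \emph{AISTATS}, 2016. arXiv:1602.00354.
\bibitem{FY} M. Franklin and M. Yung. Communication complexity of secure computation. In \emph{STOC}, 1992.
\bibitem{ISW} Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In \emph{CRYPTO}, 2003.
\bibitem{KKMM} J. Kelner, F. Koehler, R. Meka, and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. In \emph{NeurIPS}, 2020. arXiv:1905.01282.
\bibitem{MB} N. Meinshausen and P. B\"uhlmann. High-dimensional graphs and variable selection with the Lasso. \emph{Annals of Statistics}, 34(3):1436--1462, 2006.
\bibitem{MVL} S. Misra, M. Vuffray, and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In \emph{COLT}, 2020. arXiv:1703.04886.
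\bibitem{SC} J. Scarlett and V. Cevher. Lower bounds on active learning for graphical model selection. In \emph{AISTATS}, 2017. arXiv:1607.02413.
\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Communications of the ACM}, 22(11):612--613, 1979.
\bibitem{VNB} D. Vats, R. D. Nowak, and R. G. Baraniuk. Active learning for undirected graphical model selection. In \emph{AISTATS}, 2014. arXiv:1404.3418.
\bibitem{WWR} W. Wang, M. J. Wainwright, and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. In \emph{ISIT}, 2010.
\end{thebibliography}

\end{document}
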